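# Suitable Redundant Rows Make Sum-Product Decoding of Long LDPC Codes Maximum-Likelihood on the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the choice of parity-check matrix alone can make iterative decoding optimal on a fixed binary symmetric channel. Take any sufficiently long parity-check matrix with bounded row and column weights whose code has minimum distance at least 4 and no identically zero coordinate. Polynomially many redundant rows can be appended so that the sum-product algorithm converges to a maximum-likelihood codeword for every received word. For the min-sum algorithm we obtain the same conclusion, except with inverse polynomial probability, for every sufficiently long binary linear code with rate bounded away from 1, minimum distance at least 5 and no identically zero coordinate. No auxiliary bit nodes are used. The added rows may be dense and repeated, messages are updated in parallel and are not clipped, and the number of iterations may be exponential.

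## 1 Introduction

An iterative decoder acts on a parity-check matrix, and a code has many such matrices. Message passing is exact on a cycle-free Tanner graph [16], but codes that have such a graph are weak [3]. On other graphs, failures are commonly explained by the pseudocodewords of graph covers [15], and no asymptotically good family of codes has matrices that are free of them [7]. Kositwattanarerk [8] studied the pseudocodeword-free matrices of cycle-free codes and emphasized that cycles in redundant rows create no pseudocodewords. This raises a question about the iterative decoder itself: how close to maximum-likelihood (ML) decoding can redundant rows bring it?

Experiments show that redundant rows can help considerably [9, 14], although general results are scarce (see [4]). The closest exact results that we know are due to Rudolph and Robbins [13] and to Hartmann and Rudolph [6]. They give optimal one-step rules, which in general use exponentially many dual codewords. Spatial coupling achieves capacity with the sum-product algorithm [10], but it changes the code. For linear programming (LP) decoding the known answers are largely negative. Even the whole dual code leaves light pseudocodewords in a random code [17]. Under expansion and rigidity assumptions, it does not improve the threshold of a low-density parity-check (LDPC) code [1].

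We prove that iterative decoding on the binary symmetric channel behaves very differently. Assume that no coordinate of the code is identically zero. Then every long bounded-degree matrix whose code has distance at least 4 can be extended by polynomially many redundant rows so that sum-product decoding is exactly ML (Theorem 4.2). Every long code of rate bounded away from 1 and distance at least 5, sparse or not, has a matrix of polynomial size on which min-sum decoding is ML with high probability (Theorem 4.4). These results concern the power of a representation. They do not give efficient algorithms, since the decoders may run for exponentially many iterations. They also use dense and repeated rows, the parallel schedule, and unclipped messages.

The proof makes the decoder execute a search program. Symmetric threshold networks with hidden units are known to simulate space-bounded computation [11], and we borrow that general idea. Here, however, there are no hidden units. Every bit node is a noisy coordinate that must itself be decoded, and rows can only be given nonnegative multiplicities. We store the syndrome in the magnitudes of some bits, and we use violated checks to produce negative coefficients.

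Section 2 fixes the decoders. Section 3 shows how rows can execute a program, and Section 4 proves the two theorems. Examples follow in Section 5.

## 2 Preliminaries

Let $C\subseteq\mathbb F_2^n$ be a linear code. A *check* is an element of $C^\perp$, identified with its support. We call $C$ *nondegenerate* if no coordinate vanishes on all of $C$, so that every nonzero check has weight at least 2. The rows of a parity-check matrix $H$ may repeat, and each copy is a separate check node. Zero rows are ignored.

We also write words as sign vectors, through $0\mapsto+1$ and $1\mapsto-1$. For $y\in\{\pm1\}^n$ put $\chi_h(y)=\prod_{i\in h}y_i$. Let $y^i$ be $y$ with its $i$th sign reversed, and let $B(y)=\{y,y^1,\dots,y^n\}$. We set $\operatorname{sgn}0=1$. All norms are maximum norms.

Fix a crossover probability $0<p<1/2$ and put $\theta=\ln\frac{1-p}{p}$. The ML codewords for a received word are the codewords nearest to it. Throughout, $n$ is sufficiently large in terms of the fixed parameters.

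**Definition 2.1.** Given a received word $y$, start from $m_{i\to h}(0)=x_i(0)=\theta y_i$. Row $h$ sends to bit $i\in h$ the *output*

$$r_{h\to i}(t)=2\operatorname{artanh}\prod_{j\in h\setminus\{i\}}\tanh\frac{m_{j\to h}(t)}2$$

in the *sum-product* decoder, and

$$r_{h\to i}(t)=\prod_{j\in h\setminus\{i\}}\operatorname{sgn}m_{j\to h}(t)\cdot\min_{j\in h\setminus\{i\}}|m_{j\to h}(t)|$$

in the *min-sum* decoder. In both, the totals and the *messages* are updated by

$$x_i(t+1)=\theta y_i+\sum_{h\ni i}r_{h\to i}(t),\qquad m_{i\to h}(t+1)=x_i(t+1)-r_{h\to i}(t).$$

The estimate at time $t$ is $y(t)=\operatorname{sgn}x(t)$. The decoder *decodes $y$ to the codeword $c$* if $y(t)=c$ for all large $t$ and no other codeword occurs among the estimates.

With this definition it does not matter whether one stops at the first codeword. We use four elementary facts about an output as a function of its inputs.

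- **(F1)** The sum-product output has the sign of the min-sum output, is no larger in magnitude, and differs from it by at most $\ln n$.
- **(F2)** The min-sum output is 1-Lipschitz.
- **(F3)** If $\Omega(n)$ inputs are $O(1)$, the sum-product output is $e^{-\Omega(n)}$ in magnitude.
- **(F4)** If one input is $O(1)$ and the others have magnitude at least $n$, the two outputs differ by $o(1)$.

For (F1), inputs of magnitudes $u,v$ give a magnitude $r$ with $e^{-r}=(e^{-u}+e^{-v})/(1+e^{-u-v})\le e^{-u}+e^{-v}$, and the operation is associative. The other facts follow directly from the formulas.

**Lemma 2.2.** *Let $D$ be a set of bits. Suppose that each $i\in D$ lies in at least three rows contained in $D$, and that each $j\notin D$ is the only bit outside $D$ in at least two rows. Let $c$ be a codeword. If at some time $c_im_{i\to h}>0$ on all edges, and $|m_{i\to h}|\ge n$ for $i\in D$, then all later estimates equal $c$.*

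**Proof.** Every output to bit $i$ has sign $c_i$. The specified rows send it magnitude at least $n-\ln n$. Since $2(n-\ln n)-\theta\ge n$ and $n-\ln n-\theta>0$, the hypothesis persists and the next estimate is $c$. ∎

## 3 Programming a Decoder with Redundant Rows

We first select the coordinates that will serve as memory.

**Definition 3.1.** A set $M$ of bits is a *workspace* if every nonzero codeword has at least three ones outside $M$. The bits in the complement $D$ are *data bits*, and $C_D^\perp$ is the space of checks contained in $D$.

No nonzero codeword is supported in $M$. Hence each $j\in M$ has a check $h_j$ with $h_j\cap M=\{j\}$, and a codeword is determined by its data bits. The space $C_D^\perp$ is dual to the restriction of $C$ to $D$, which has distance at least 3. A uniformly random element of $C_D^\perp$ therefore contains a given data bit with probability $1/2$. It separates two given data bits with the same probability.

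**Lemma 3.2.**

*i) Let $H_0$ have row and column weights at most a constant $\Delta$, and let its code have distance at least 4. Then there is a workspace $M$ of size $\Omega(n)$ such that the $h_j$ can be taken to be disjoint rows of $H_0$, and every subset of $M$ has minimum weight in its coset.*

*ii) A code of rate at most a constant $R<1$ and distance at least 5 has a workspace of size $\Omega(n)$ with $\dim C_D^\perp=\Omega(n)$.*

**Proof.** For i), greedily choose $\Omega(n)$ bits at pairwise distance greater than 6 in the Tanner graph, and let $h_j$ be a row through $j$. These rows are disjoint. A vector in the coset of $e\subseteq M$ meets $h_j$ for every $j\in e$, so its weight is at least $|e|$.

Suppose that a nonzero codeword has at most two ones outside $M$. Each of its ones $j\in M$ forces another one in $h_j$. The codeword is therefore $\{i,j,i',j'\}$ with $j,j'\in M$, $i\in h_j$ and $i'\in h_{j'}$. No row meets both $\{i,j\}$ and $\{i',j'\}$, so $\{i,j\}$ is a codeword, a contradiction.

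For ii), there are at least $2^{(1-R)n}$ cosets, so some coset leader has weight $\Omega(n)$. Let $M$ be a subset of it of size $\Omega(n)$ and at most $(1-R)n/2$. A codeword has no more ones inside $M$ than outside, so $M$ is a workspace. Finally, $\dim C_D^\perp=\dim C^\perp-|M|$. ∎

Next we describe the program. Fix a workspace, an even number $N=\Theta(n)$ with $N\le|M|/20$, and a large constant integer $K$. Put

$$\eta=4^{-2K-2},\qquad \Sigma=\eta\mathbb Z\cap[-2,2],\qquad \Gamma=100/\eta.$$

A program has $N$ input registers and $N$ work registers, each holding a symbol of $\Sigma$. Each state of the program carries one instruction: write a given symbol to a given register, branch on whether a given register exceeds a given symbol, flip a given data bit, or halt.

The *search program* makes two assumptions about its start, where $y$ is the received word.

- The input registers hold the parities of $y$ on a fixed spanning set of checks. Each symbol encodes boundedly many of them in a fixed way.
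- The data bits carry $y|_D+Ly$ in binary notation, where $L$ is a fixed $\mathbb F_2$-linear map that vanishes on $C$.

The program enumerates vectors $e$ in its work registers, in order of weight, until $e$ has the stored parities. Then $c=y+e$ is a nearest codeword and $Le=Ly$. It flips the data bits in $e|_D+Le$, which leaves $c|_D$, and halts.

After each instruction we insert a sweep that reads and rewrites every register. Thus each register is overwritten at least once in every $O(n)$ instructions. The checks and $L$ are built into the states, and a state need only remember a bounded number of indices and symbols. Hence there are $n^{O(1)}$ states, with an absolute exponent.

We lay the program out on the following disjoint subsets of $M$:

- three *banks*, each with one bit for every register, two reference bits $a,b$, and a test bit $\tau$;
- a *control set* $Z$ of size $O(\log n)$;
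- a set of *flags*, which is either empty or consists of $N$ ordered triples.

Data bits, control bits and flags are called *high*. The banks are used in cyclic order, one per step. A branch takes two steps and any other instruction takes one. A *mode* specifies the state, the current bank, and which step of a branch is due. There are $Q=n^{O(1)}$ modes, and we require $2^{|Z|}>(Q+1)(n+1)^2$.

For $j\in Z$, let $w_j$ be $h_j$ plus an independent random element of $C_D^\perp$, and put $z(y)=(\chi_{w_j}(y))_{j\in Z}$. Then $z(y^i)=z(y)\pi_i$ coordinatewise, for fixed sign vectors $\pi_i$. By a union bound we can fix the $w_j$ so that the $\pi_i$ with $i\in D\cup Z$ are distinct and different from the all-plus vector $\mathbf 1$. All other $\pi_i$ equal $\mathbf 1$.

Write $U(z)=\{z,z\pi_1,\dots,z\pi_n\}$. Starting from $\mathbf 1$, greedily choose $Q+1$ points whose sets $U(z)$ are disjoint. Assign $Q$ of these points to the modes in any way, and let $z_q$ be the point of mode $q$.

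For $x\in\mathbb R^n$, the *value* of a bit $j\in M$ is

$$\xi_j=x_j\prod_{i\in h_j\cap D}\operatorname{sgn}x_i.$$

**Definition 3.3.** A vector $x$ is a *configuration* with mode $q$, register contents $(\sigma_j)$ and *scale* $X>0$ if the following hold.

i) $z(\operatorname{sgn}x)=z_q$, and the three values in each triple of flags have the same sign.

ii) Bank bits have magnitude at most $\Gamma X$, and high bits have magnitude at least $\Gamma X$. Bits of the next bank have magnitude at most $X$.

iii) In the current bank, $\xi_a=X$ and $X/2\le\xi_b\le2X$, and each register has *error* $|\xi_j/X-\sigma_j|\le\eta/4$.

iv) In the second step of a branch, $|\xi_\tau|\ge2X$ and the sign of $\xi_\tau$ is the outcome of the comparison.

A *starting configuration* has the initial mode, has errors at most $\eta/8$, and meets the two assumptions of the search program.

For a check $h$ and $y=\operatorname{sgn}x$, define $G_h(x)\in\mathbb R^n$ by

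$$G_h(x)_i=y_i\chi_h(y)\min_{j\in h\setminus\{i\}}|x_j|\quad(i\in h),\qquad G_h(x)_i=0\quad(i\notin h).$$

A *combination* is a sum $\sum\alpha_hG_h$ with real coefficients. Its *size* is the number of terms plus $\sum|\alpha_h|$. For a function $\varphi=\sum\alpha_g\chi_g$, where the checks $g$ contain only high bits, put $\varphi*G_h=\sum\alpha_gG_{h+g}$, and extend this linearly to combinations. Every function of $z(y)$ has this form, by its Fourier expansion on $\{\pm1\}^Z$.

**Lemma 3.4.** *Suppose that $h$ contains two bits that are not high and whose magnitudes in $x$ do not exceed that of any high bit. Let $\mu_i$ be the least magnitude of a bit of $h\setminus\{i\}$ that is not high. Then*

$$(\varphi*G_h)(x)_i=\tfrac12\,y_i\mu_i\big(\chi_h(y)\varphi(y)-\chi_h(y^i)\varphi(y^i)\big).$$

*In particular, if $\varphi$ is constant on $B(y)$, then $(\varphi*G_h)(x)=\varphi(y)G_h(x)$.*

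**Proof.** The least magnitude in $(h+g)\setminus\{i\}$ is $\mu_i$ for every $g$. Moreover, $\frac12(\chi_{h+g}(y)-\chi_{h+g}(y^i))$ equals $\chi_{h+g}(y)$ if $i\in h+g$, and equals 0 otherwise. Sum over $g$. ∎

**Proposition 3.5.** *There is a combination $\Phi$ of size $n^{O(1)}4^{|Z|}$ with the following property. Begin at a starting configuration. Repeatedly replace $x$ by any $x'$ with $\|x'-\Phi(x)\|\le n^{-2}X$, allowing a positive rescaling between steps. Then the vectors are configurations that execute the search program, and the signs of the flag values do not change. Each such step has $\|x'\|\le2n^2X$ and new scale $(1+o(1))X$. In the halting step, $\operatorname{sgn}x'$ is the nearest codeword found by the program, and $|x'_i|\ge X/4$ for all $i$.*

**Proof.** Let $\omega$ be the sum of the $h_j$ over the second and third flags of all triples, with $\omega=0$ if there are no flags. In a configuration with sign vector $y$ we have $\chi_\omega(y)=1$. We first build a combination $\Phi_q$ for each mode.

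*Writing the next bank.* Let $j$ be in the current bank and $j'$ in the next. The term $\alpha G_{\omega+h_j+h_{j'}}$ contributes $\alpha\xi_j$ to the value of $j'$. If the present step flips a data bit of $h_{j'}$, we reverse the coefficient so that this remains true. The term contributes at most $|\alpha|X$ in magnitude to any other bit, and nothing to the third bank.

With such terms, give both new reference bits the value $\xi_a$ and copy all registers. To write $\sigma$, give the register $\sigma\xi_a$ instead. In the first step of a comparison of register $j$ with $\sigma$, give the new test bit the value

$$\frac{16}{\eta}\Big(\xi_j-\big(\sigma+\tfrac\eta2\big)\xi_a\Big).$$

It has the correct sign and magnitude between $4X$ and $80X/\eta$. Together, these terms contribute at most $\Gamma X/2$ to a bit of the current bank and $O(nX)$ to a high bit.

*Setting the high bits.* For each high bit $i$ there is a function $\varphi_{q,i}$ that equals 1 at $y^i$ and 0 on the rest of $B(y)$. For $i\in D\cup Z$, take the indicator of $z=z_q\pi_i$. For a flag $i$ in the triple $\{i,i',i''\}$, take the indicator of $z=z_q$ multiplied by

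$$\tfrac14(1-\chi_{h_i+h_{i'}})(1-\chi_{h_i+h_{i''}}).$$

Let $h=\omega+h_a+h_b$ and $\mu=\min(\xi_a,\xi_b)\in[X/2,X]$. By Lemma 3.4, $\varphi_{q,i}*G_h$ contributes $\pm y_i\mu/2$ to bit $i$, with a sign that depends only on whether $i\in h$. It contributes nothing elsewhere. In the second step of a branch, replacing $h$ by $h+h_\tau$ multiplies this contribution by $\operatorname{sgn}\xi_\tau$.

We can therefore contribute $\pm n^2\mu y_i$ to every high bit, with signs that depend arbitrarily on the mode and the outcome of the branch. These contributions dominate the earlier $O(nX)$. Choose them so that only the instructed data bit, if any, changes sign, the flag values keep their signs, and $z$ becomes the point of the next mode.

*Halting.* Here we omit the terms that write the next bank. Instead we use $2nG_h$, together with $G_{h+h_j}$ for every bit $j\ne a,b$ that is not high. Every bit that is not high receives a positive value of at least $\mu$. A high bit receives at most $3n\mu$ from these terms. Set the high bits as above, keeping the data signs and making $z=\mathbf 1$ and all flag values positive. The resulting sign vector is the codeword determined by the data bits.

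*Selecting the mode.* Let $\varphi_q$ be the indicator of $z\in U(z_q)$, and put

$$\Phi=\sum_q\varphi_q*\Phi_q.\tag{1}$$

Every check used contains at least two bank bits. By Lemma 3.4, $\Phi(x)=\Phi_q(x)$ at any configuration of mode $q$. The size bound follows from the two Fourier expansions.

It remains to account for the perturbation. The third bank, which becomes the next bank, has magnitude at most $n^{-2}X$. The error of a copied register grows by $O(n^{-2})$, and a written register has error $O(n^{-2})$. Since each register is rewritten within $O(n)$ steps, errors stay below $\eta/4$. All other inequalities in Definition 3.3 hold with room to spare. ∎

Note that every check in $\Phi$ contains all but at most two of the flags in $\omega$. We now pass from combinations to the decoders.

**Proposition 3.6.** *Let $\Phi^+=\sum\alpha_hG_h$ have nonnegative coefficients and size at most $S$. Let $H$ consist of $\lceil\lambda\alpha_h\rceil$ copies of each $h$, called main rows, and at most $E$ other rows. Suppose that $H$ has the rows required by Lemma 2.2. Run either decoder, and suppose that at some time:*

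*i) $x(t)$ is a starting configuration of scale $X\ge Sn^4$;*

*ii) all messages have magnitude at most $WX$, where $W\ge n^3$ and $\lambda\ge n^4(S+E)W$;*

*iii) $|m_{i\to h}(t)-x_i(t)|\le X/(Sn^3)$ for every main row $h$.*

*Suppose also that $\|\Phi^+(x)-\Phi(x)\|$ is at most $n^{-2}/2$ times the scale at every configuration with these signs of flag values. Then the totals execute the search program, and from the halting step onward the estimate is a fixed nearest codeword.*

**Proof.** By (F1) and (F2), the outputs of a main row $h$ are within $2X/(Sn^3)$ of $G_h(x(t))$. Every output has magnitude at most $WX$. Consequently,

$$\big\|x(t+1)/\lambda-\Phi^+(x(t))\big\|\le\frac{2X}{n^3}+\frac{(S+E)WX+\theta}{\lambda}\le\frac{X}{2n^2},$$

and Proposition 3.5 applies. The new scale is $X'=(1+o(1))\lambda X$. The new messages differ from the new totals by at most $WX\le X'/(Sn^3)$, and the totals have magnitude at most $3n^2X'$. Thus the three numerical conditions persist. After the halting step, all messages have the signs of the codeword and magnitude at least $\lambda X/4-WX\ge n$. Apply Lemma 2.2. ∎

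## 4 Maximum-Likelihood Representation of a Code

Two tasks remain: to remove the negative coefficients of $\Phi$, and to reach a starting configuration from the channel output. The next lemma handles the first when most flags are negative. It uses the sampling argument of Bruck and Smolensky [2].

**Lemma 4.1.** *For $0<\delta<1$ there is a polynomial $\Psi$ in $N$ variables with nonnegative coefficients such that $|\Psi(v)+1|\le\delta$ whenever $v\in\{\pm1\}^N$ has at most $N/4$ positive entries. Its number of terms and its coefficient sum are $(2N/\delta)^{O(1)}$.*

**Proof.** Let $k=\lceil\log_2(2/\delta)\rceil$, and let $\bar v$ be the mean of $v$. For the stated vectors, $0\le1+\bar v\le1/2$, so $(1+\bar v)^k-1$ is within $2^{-k}$ of $-1$. This polynomial has nonnegative coefficients, and so it equals $2^k-1$ times the expectation of a random monomial.

Sample $4N\cdot16^k$ monomials. By Hoeffding's inequality, their average at a given $v$ deviates from its expectation by more than $4^{-k}$ with probability at most $2e^{-2N}<2^{-N}$. Some sample therefore works for all $v$. Let $\Psi$ be $2^k-1$ times its average. ∎

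**Theorem 4.2.** *There is an absolute constant $\beta$ with the following property. Fix $\Delta$ and $0<p<1/2$, and let $n\ge n_0(\Delta,p)$. Let $H_0$ have $n$ columns and row and column weights at most $\Delta$. Suppose that its code is nondegenerate and has minimum distance at least 4. Then at most $n^\beta$ redundant rows can be appended to $H_0$ so that the sum-product decoder decodes every received word to a nearest codeword.*

**Proof.** Take the workspace of Lemma 3.2 i). Let $\mathcal G$ consist of the rows of $H_0$ that avoid $M$ and the nonzero checks $h+h_j$, where $h$ is a row through $j\in M$. This set spans $C_D^\perp$, so it covers $D$. It has $\Theta(n)$ members, each of bounded weight and each meeting boundedly many others. Color them with boundedly many positive integers $\operatorname{col}(g)$ so that intersecting checks have different colors. Let $g(i)$ be the member of highest color through the data bit $i$.

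Choose $N\le|\mathcal G|$, use $N$ triples of flags, and take $Z$ as small as allowed. Assign $\mathbf 1$ to the initial mode. From the unused part of $M$ take a set $P$ of $N$ bits and $N$ further bits called *alarms*. Put $\nu=\sum_{j\in P}h_j$.

We append three groups of rows. The first controls the first iteration, the second controls the second iteration, and the main rows control all later ones.

*The main rows.* Evaluate the polynomial of Lemma 4.1 at the functions $\chi_{h_j}$, where $j$ runs over the first flags of the triples. Take $1/\delta$ to be $n^3$ times the size of $\Phi$. Form $\Phi^+$ by replacing every term $\alpha G_h$ of $\Phi$ with $\alpha<0$ by $|\alpha|\,\Psi*G_h$. Its size is at most an integer $S=n^{O(1)}$, and each of its checks contains at least $N$ flags.

The $h_j$ are disjoint, so reversing one bit changes at most one argument of $\Psi$. Suppose that at most $N/8$ triples of a configuration are positive. Then $|\Psi+1|\le\delta$ on $B(\operatorname{sgn}x)$, and Lemma 3.4 gives $\|\Phi^+(x)-\Phi(x)\|\le\Gamma X/n^3$. This is the accuracy required in Proposition 3.6.

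*Tracking the data signs.* We will arrange that, for $i\in D$,

$$y_i(1)=y_i\chi_{g(i)}(y),\qquad y_i(2)=\begin{cases}y_i(1)\chi_{g(i)}(y(1))&i\notin\nu,\\ y_i(1)&i\in\nu.\end{cases}\tag{2}$$

In binary notation this gives $y(2)|_D=y|_D+Ly$ for a linear map $L$ that vanishes on $C$. For a check $h$ put

$$h'=h+\sum_{i\in(h\cap D)\setminus\nu}g(i),\qquad h''=h'+\sum_{i\in h'\cap D}g(i).$$

These checks meet $M$ in the same set as $h$, and (2) implies

$$\prod_{i\in h\cap D}y_i(2)=\prod_{i\in h'\cap D}y_i(1)=\prod_{i\in h''\cap D}y_i.\tag{3}$$

At time 1 only, we define the value $\xi_j(1)$ using $h_j'$ in place of $h_j$. The checks $h_j''$ have bounded weight, and $h_j'=h_j$ for $j\in P$.

*The first group.* Initially a row $h$ sends $\kappa_hy_i\chi_h(y)$ to bit $i$, where $\kappa_h=2\operatorname{artanh}\big((1-2p)^{|h|-1}\big)\le\theta$. To add $h$ with *strength* $v$ means to append $\lceil v/\kappa_h\rceil$ copies of it.

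Partition $\mathcal G$ into nonempty sets $\mathcal G_j$ of bounded size, one for each alarm $j$. Pair the input bits of the initial bank, writing $\bar j$ for the partner of $j$. Give each input bit a list $g_{j,1},g_{j,2},\dots$ of at most $K$ checks, beginning with $g_{j,1}=h''_{\bar j}$. Distribute among the remaining positions, once each, the members of $\mathcal G$ and the $h_k''$ for all other $k\in M$. This is possible for a large constant $K$, and the lists together span $C^\perp$.

Let $A$ be a large constant integer, chosen after $K$. Add the following checks, all of bounded weight.

| Check | Strength |
|---|---|| $g\in\mathcal G$ | $4^{\operatorname{col}(g)}n^6$ |
| $h_j''+\sum_{g\in T}g$, for an alarm $j$ and $\emptyset\ne T\subseteq\mathcal G_j$ | $n^4$ |
| $h_j''$, for $j\in P$ | $n^3$ |
| $h_j''$, for every other $j\in M$ | $A$ |
| $h_j''+g_{j,l}$, for an input bit $j$ (once per pair when $l=1$) | $4^{-l}A$ |

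Every row of the second group will contain $P$, and every main row contains $N$ flags. There are polynomially many of these rows, so by (F3) they contribute $o(1)$ in the first iteration.

At a data bit, the check $g(i)$ outweighs all other contributions. This gives the first part of (2) and $|x_i(1)|\ge2n^6$. By (3), we also have

$$\begin{aligned}
\xi_j(1)&=n^3+O(1)&&(j\in P),\\
\xi_j(1)&=n^4\Big(\prod_{g\in\mathcal G_j}(1+\chi_g(y))-1\Big)+O(1)&&(j\text{ an alarm}),\\
\xi_j(1)&=A\sigma_j+O(1),\quad \sigma_j=1+\sum_l4^{-l}\chi_{g_{j,l}}(y)&&(j\text{ an input bit}).
\end{aligned}$$

The last $O(1)$ is independent of $A$. The symbol $\sigma_j\in\Sigma$ determines all parities in the list of $j$. All remaining values lie in $[A/2,2A]$, and the messages differ from the totals by at most $\theta$.

Suppose first that $y$ satisfies every check of $\mathcal G$. Then some codeword $c$ agrees with $y$ on $D$, and it is nearest by Lemma 3.2 i). The data signs are unchanged and all values are at least $A/2>\theta$, so $y(1)=c$. Lemma 2.2 finishes this case.

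From now on, assume that some check of $\mathcal G$ is violated. Then some alarm is negative, so neither $y$ nor $y(1)$ is a codeword.

*The second group.* We turn one negative alarm into many negative flags by using random parities, as in Razborov's approximation of the OR function [12]. For each triple $f$, let $u_{f,1},\dots,u_{f,17}$ be the sums of the $h_j'$ over independent uniformly random sets of alarms.

For a fixed pattern of alarm signs other than all-plus, these 17 checks are all satisfied with probability $2^{-17}$. The probability that this happens for more than $N/8$ triples is at most $2^N2^{-17N/8}<2^{-N}$. Fix a choice for which it happens for at most $N/8$ triples, for every such pattern.

Put $\Lambda=n^{20}S$ and append the following rows.

| Check | Copies |
|---|---|
| $\nu$ | $n^2\Lambda$ |
| $\nu+g$, for $g\in\mathcal G$ | $4^{\operatorname{col}(g)}\Lambda$ |
| $\nu+h_j'+\sum_{l\in T}u_{f,l}$, for $j$ in triple $f$ and $\emptyset\ne T\subseteq\{1,\dots,17\}$ | $\Lambda$ |
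| $\nu+w_j'$, for $j\in Z$ | $\Lambda$ |
| $\nu+h_j'$, for $j=a,b$ in the initial bank | $A\Lambda/n^3$ |
| $\nu+h_j'+h_{\bar j}'$, for each pair of input bits | $\Lambda$ |

At time 1 the flags send $O(1)$, so the main rows again contribute $o(1)$. The first group and $H_0$ have $O(n^7)$ rows and contribute $O(n^{13})$. Also, $\chi_\nu(y(1))=1$.

The rows in the first two lines have outputs of magnitude $n^3+O(\log n)$, because their smallest inputs come from $P$. Each row in the other four lines contains a bit of $M$ with message $O(1)$. Those four lines therefore contribute only $O(n\Lambda)$ to a data bit. It follows that $\nu$ dominates on $D\cap\nu$, and that $\nu+g(i)$ dominates at any other data bit $i$. This proves the second part of (2), with $|x_i(2)|\ge n^3\Lambda$.

In lines three to five, the output to $j$ has magnitude $n^3+O(\log n)$. By (3), a flag of triple $f$ receives the value

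$$n^3\Lambda\Big(\prod_{l=1}^{17}\big(1+\chi_{u_{f,l}}(y(1))\big)-1+o(1)\Big).$$

Signs thus agree within each triple, and at most $N/8$ triples are positive. The control bits have magnitude $(1+o(1))n^3\Lambda$, and $z(y(2))=\mathbf 1$. Both reference bits have value $(1+o(1))A\Lambda$.

By (F4), the last line gives the input bit $j$ the value $\Lambda(A\sigma_{\bar j}+O(1))$, with the $O(1)$ independent of $A$. All other bank bits have magnitude $O(n^{13})=o(\Lambda)$.

For large $A$, the vector $x(2)$ is therefore a starting configuration of scale $X=(1+o(1))A\Lambda$. All messages have magnitude at most $n^6X$, and those into main rows differ from the totals by $o(1)$. Let $E$ be the number of rows in $H_0$ and the first two groups, and take $W=n^6$ and $\lambda=n^{10}(S+E)$. Proposition 3.6 applies.

Until the halting step some flag is negative, so no earlier estimate is a codeword. Every appended row is a check of the original code, and all exponents in the construction are absolute. ∎

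If the received word is at distance $w$ from the code, the proof gives convergence within $n^{O(1)}\sum_{i\le w}\binom ni$ iterations.

Gallager's regular LDPC codes approach the Gilbert–Varshamov bound as their constant degrees grow [5]. With even row weight they contain the all-ones word and so are nondegenerate. This gives the following consequence, where $h_2$ is the binary entropy function.

**Corollary 4.3.** *Fix $0<p<1/2$, $0<R<1$ and $0<\delta<h_2^{-1}(1-R)$. For infinitely many $n$ there is a parity-check matrix with $n$ columns and $n^{O(1)}$ rows, defining a code of rate at least $R$, on which the sum-product decoder corrects every pattern of fewer than $\delta n/2$ errors.*

Long rows do not attenuate min-sum messages. For that decoder we can dispense with sparsity, at the price of a small exceptional probability.

**Theorem 4.4.** *Fix $R<1$, $0<p<1/2$ and $s>0$. Every sufficiently long nondegenerate code of rate at most $R$ and minimum distance at least 5 has a parity-check matrix with $n^{O(1)}$ rows on which the min-sum decoder decodes the channel output to a nearest codeword with probability at least $1-n^{-s}$. The exponent and the required length depend only on $R$, $p$ and $s$.*

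**Proof.** By homogeneity we may take $\theta=1$. Use the workspace of Lemma 3.2 ii) and no flags. Do not assign $\mathbf 1$ to any mode. Choose $|Z|=O(\log n)$ so that

$$\big((Q+1)(n+1)^2+1\big)(1-p)^{|Z|}\le n^{-s},$$

and choose a subspace $V\subseteq C_D^\perp$ of dimension $|Z|$.

Call $y$ *exceptional* if it satisfies every check in $V$, or if $U(z(y))$ contains $\mathbf 1$ or meets some $U(z_q)$. The parities of $k$ independent checks take any prescribed values with probability at most $(1-p)^k$. To see this, condition on the noise outside $k$ pivot coordinates. Hence $y$ is exceptional with probability at most $n^{-s}$. Assume that it is not.

Write $\Phi=\sum\alpha_hG_h$, let $\psi=\prod_{j\in Z}(1+\chi_{w_j})$, and put

$$\Phi^+=\Phi+\sum_h|\alpha_h|\,\psi*G_h.$$

Since $\psi$ has constant term 1, the coefficients of $\Phi^+$ are nonnegative. Its size is at most some $S=n^{O(1)}$, and we take $S\ge n$. The function $\psi$ vanishes unless $z=\mathbf 1$, so $\Phi^+=\Phi$ at every configuration.

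All entries of $x(0)$ have equal magnitude, and $\psi$ and every $\varphi_q$ vanish on $B(y)$. By (1) and Lemma 3.4, $\Phi^+(x(0))=0$. The main rows thus contribute only their rounding error, at most $S$, in the first iteration.

Greedily choose at most $\log_2n+1$ checks $g_1,g_2,\dots\in C_D^\perp$ that cover $D$. Let $g(i)$ be the last one through $i$, and put $\hat h=h+\sum_{i\in h\cap D}g(i)$. Form pairs and lists as in the preceding proof, using a basis of $C_D^\perp$ in place of $\mathcal G$ and $\hat h_k$ in place of $h_k''$. Let $\Lambda$ be a power of 4 between $n^5S$ and $4n^5S$. Besides the main rows, take the following.

| Check | Copies |
|---|---|
| each $h_j$, and each member of a basis of $C_D^\perp$ | 3 |
| $g_l$ | $4^ln^32^{\lvert Z\rvert}\Lambda$ |
| $\hat w_j$, if the initial mode has $z_j=+1$ | $n\Lambda$ |
| $\hat w_j+g$ for $0\ne g\in V$, if the initial mode has $z_j=-1$ | $n\Lambda$ |
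| $\hat h_a$ and $\hat h_b$, in the initial bank | $\Lambda$ |
| $\hat h_j+g_{j,l}$, for an input bit $j$ (once per pair when $l=1$) | $4^{-K-2-l}\Lambda$ |

The first line ensures that the matrix defines $C$ and has the rows needed for Lemma 2.2. The second dominates on $D$ and gives $y_i(1)=y_i\chi_{g(i)}(y)$, which specifies $L$. Since $\sum_{0\ne g\in V}\chi_g(y)=-1$, the next two lines put the control bits in the initial mode, with magnitudes $(1+o(1))n\Lambda$.

From the last line, an input bit receives the value $4^{-K-2}\Lambda\sum_l4^{-l}\chi_{g_{j,l}}(y)$. Every other bit of $M$ receives a single term $\pm4^{-K-2-l}\Lambda$ with $2\le l\le K$.

Thus each register has value $(\sigma+o(1))\Lambda$ for some $\sigma\in\Sigma$ with $|\sigma|\le4^{-K-2}$. The reference values differ from $\Lambda$ by at most $(4^{-K-4}+o(1))\Lambda$. The register errors are therefore below $\eta/8$, and $x(1)$ is a starting configuration.

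Messages differ from totals by 1. Proposition 3.6 applies with $W=n^62^{|Z|}$ and $\lambda=n^4(S+E)W$, where $E$ counts the rows in the table. Before the halting step $z(y(t))\ne\mathbf 1$, so no earlier estimate is a codeword. ∎

## 5 Examples

Our two examples compare iterative decoding with what the pseudocodewords predict. The first also shows that the redundant rows must be chosen with care. The second shows that Theorem 4.2 cannot be extended to all linear codes.

**Example 5.1.** Represent the repetition code of length 3 by

$$H=\begin{pmatrix}1&1&0\\1&1&0\\1&1&0\\0&1&1\end{pmatrix}.$$

Deleting two redundant rows leaves a tree, so $H$ is pseudocodeword-free in the sense of [8]. The two decoders coincide on rows of weight 2. Take $y=(-1,1,1)$, and let $u_t$ and $v_t$ be the messages from bits 1 and 2 into the first row, in units of $\theta$. Then

$$u_{t+1}=-1+2v_t,\qquad v_{t+1}=2+2u_t,\qquad (u_0,v_0)=(-1,1).$$

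By induction, $u_t=-1$ and $v_t\ge1$ for even $t$, while $u_t\ge1$ and $v_t=0$ for odd $t$. The totals $-1+3v_t$ and $2+3u_t$ always have opposite signs. The single error is never corrected.

**Example 5.2.** Take a random linear code of rate $0<R<1-h_2(p)$. With high probability its distance and its dual distance $d^\perp$ are linear in $n$, and its ML error probability tends to zero. Let $H$ be the matrix from Theorem 4.4. The error probability of min-sum decoding on $H$ then tends to zero.

On the same matrix, LP decoding fails whenever there are more than $n/d^\perp=O(1)$ errors. Indeed, suppose that the zero codeword is sent. The vector equal to $d^\perp-1$ at the errors and to 1 elsewhere lies in the fundamental cone, as in [17, Lemma 3.4], and it has negative cost.

Sum-product decoding never changes a bit, on this or any other matrix of the code with polynomially many rows. If all messages have magnitude at most $2\theta$, then by (F3) all rows together contribute $o(1)$ to each bit. The bound on the messages therefore persists, and every estimate equals the received word.
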